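# Strong Convergence of Mixed Policies to Relaxed Dynamics when the Volatility is Controlled

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) executes a mixed policy by drawing a new action at each time step. Carmona and Laurière proved that, when only the drift is controlled, the state obtained with $N$ steps is within $O(N^{-1/2})$ of the relaxed state driven by the same Brownian motion $W$. We extend their theorem to controlled volatilities. The relaxed equation then involves a second Brownian motion. We construct it, independent of $W$ and without modifying $W$, so that the uniform error is $O(\log N/\sqrt N)$ in $L^2$. This order is exact in each of our models in which the second Brownian motion acts, and the logarithm disappears in the others. The result covers Gaussian and Gibbs policies, as well as state-dependent policies on finite action sets.

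## 1. Introduction

Randomized actions are a basic tool of RL. An agent observes the state, draws an action from a distribution depending on that state, and repeats the operation at the next time step. Continuous-time control has its own form of randomization, the relaxed controls, in which the generator of the state is averaged over the actions [8]. Continuous-time RL, as developed after [21], uses the second notion as a model for the first.

Carmona and Laurière [5] justified this at the level of trajectories. For an uncontrolled volatility, they showed that the Markov decision process (MDP) $\hat X$ and the relaxed state $X$, driven by the same Brownian motion $W$, are at uniform distance $O(N^{-1/2})$ in $L^2$. Jia, Ouyang and Zhang [11] obtained pathwise order $1/2$ for sample-and-hold controls with unbounded drifts. They also gave an example in which this convergence fails for a controlled volatility.

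With a controlled volatility, the natural relaxed equation contains a second Brownian motion $B$, and Section 7 of [5] argues that it is out of the reach of sampled actions. Limit theorems in law for equations of this kind are due to Bender and Thuan [4], Kotlov [18], and Jia, Wei, Yu and Yuan [12]. General couplings of discrete recursions with diffusions were built by Kifer [13], Friz and Kifer [10], and Konakov, Kucher and Mammen [17]. These have smaller polynomial rates, require smooth coefficients or smooth densities, and do not keep a prescribed noise fixed.

Our goal is a strong approximation in which the physical noise is kept. We show in Theorem 5 that $B$ can be chosen independent of $W$ so that
$$\mathbb E\Big[\max_{j\le N}|X_{t_j}-\hat X_j|^2\Big]^{1/2}\le C\,\frac{\log N}{\sqrt N},$$
and that no choice does better unless the coefficient of $B$ vanishes along the trajectory.

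Two features separate this problem from an ordinary invariance principle. First, the coupling must be made conditionally on $W$, so the only available randomness is that of the actions, which may be finitely many. Second, when action probabilities depend on the state, the sampled transitions need not be continuous in the state, and the usual Gronwall comparison loses the rate.

The proof borrows several ideas.

- Logarithmic rates and dyadic constructions go back to Komlós, Major and Tusnády [16]. Davie [7] brought them to stochastic differential equations.
- Chatterjee [6] used Stein coefficients for strong embeddings. Wasserstein bounds from a Stein kernel along a Gaussian interpolation are due to Ledoux, Nourdin and Peccati [19], following Otto and Villani [20].
- The smoothing effect of generic weights on discrete sums appears in [2, 15]. We combine it with Cramér's exponential tilting.
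- The lower bound is in the spirit of the Erdős–Rényi law [9].

Section 2 describes the models. Section 3 studies a block of actions conditionally on the noise, and Section 4 replaces all the blocks by Gaussian variables. Section 5 contains the main theorem, and Section 6 discusses its scope.

## 2. The Two Models when the Volatility is Controlled

### 2.1. Dynamics and assumptions

The action space $A$ is Polish and $W$ is a $d$-dimensional Brownian motion. The initial state $X_0\in\mathbb R^d$ is independent of $W$ and has moments of all orders. We set
$$h=T/N,\qquad t_j=jh,\qquad \epsilon_j=h^{-1/2}(W_{t_{j+1}}-W_{t_j}).$$

A policy $\pi$ is executed at $x$ by drawing a seed $u$ from a kernel $\nu_x$ on a Polish space and playing $\rho(x,u)$. Here $\rho$ is measurable and $\rho(x,u)$ has law $\pi(x)$. The MDP is
$$\hat X_{j+1}=\hat X_j+h\,b(\hat X_j,\hat a_j)+\sqrt h\,\sigma(\hat X_j,\hat a_j)\epsilon_j,\qquad \hat a_j=\rho(\hat X_j,u_j),\quad \hat X_0=X_0, \tag{1}$$
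where $u_j$ has law $\nu_{\hat X_j}$ given $X_0$, $W$ and the earlier seeds.

Let $\bar b(x)$ and $\bar\sigma(x)$ be the averages of $b(x,\cdot)$ and $\sigma(x,\cdot)$ under $\pi(x)$, and let $\mathrm{KL}$ denote relative entropy. We assume the following throughout.

**(A1)** The functions $\bar b$ and $\bar\sigma$ are Lipschitz, and $\int|b(x,a)|^p\pi(x)(da)\le C_p(1+|x|)^p$ for all $p\ge2$.

**(A2)** We have $\mathrm{KL}(\nu_y|\nu_x)\le K|x-y|^2$, and
$$\sigma(x,\rho(x,u))=\bar\sigma(x)+s(x)\zeta(x,u),\qquad \int\zeta(x,\cdot)\,d\nu_x=0,\qquad \int\zeta\zeta^*(x,\cdot)\,d\nu_x=I_k,$$
where $s:\mathbb R^d\to\mathbb R^{d\times k}$ is Lipschitz. Moreover, one of two conditions holds:

- **(B)** $|s|\le K$, $|\zeta|\le K$, and $\zeta$ is $K$-Lipschitz in $x$;
- **(G)** $\nu_x$ and $\zeta$ do not depend on $x$, and $\zeta$ is a Gaussian matrix.

Given a $k$-dimensional Brownian motion $B$ independent of $(X_0,W)$, the relaxed state is the strong solution of
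$$dX_t=\bar b(X_t)\,dt+\bar\sigma(X_t)\,dW_t+s(X_t)\,dB_t \tag{2}$$
starting from $X_0$. Since $ss^*=\int\sigma\sigma^*d\pi-\bar\sigma\bar\sigma^*$, this is the equation of [5, Section 7], up to the choice of a square root. The law of $(W,X)$ does not depend on the choice of $B$.

### 2.2. Which policies are covered?

1. *Uncontrolled volatility.* Take $s=0$. Let the seed consist of a uniform variable, used to sample the action, and an independent sign, used to define $\zeta=\pm I_d$. Thus the setting of the main theorem of [5] is included.

2. *Finitely many actions.* Let $A=\{0,\dots,q\}$. Suppose that the $\sigma(\cdot,a)$ are bounded and Lipschitz, and that the action probabilities are Lipschitz and bounded away from zero. Take $\nu_x=\pi(x)$, and let $\phi(a)$ be the matrix obtained by stacking the blocks $1_{\{a=i\}}I_d$, $1\le i\le q$. Its covariance $S(x)=\int(\phi-\bar\phi)(\phi-\bar\phi)^*d\pi(x)$ is uniformly positive definite. Then (B) holds with $\zeta=S^{-1/2}(\phi-\bar\phi)$ and $s=[\sigma(\cdot,i)-\sigma(\cdot,0)]_{1\le i\le q}\,S^{1/2}$. No ellipticity is needed.

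3. *Gibbs and softmax policies.* Let $\pi(x)(da)\propto e^{Q(x,a)}\mu(da)$. Suppose that $\sigma$ is bounded, that $Q$ and $\sigma$ are Lipschitz in $x$ uniformly in $a$, and that $\int\sigma\sigma^*d\pi-\bar\sigma\bar\sigma^*$ is uniformly positive definite. Then (B) holds with $\nu_x=\pi(x)$ and with $s$ the square root of this matrix.

4. *Gaussian policies with a volatility affine in the action.* Here $\sigma=\bar\sigma(x)+\sum_iu^i\sigma_i(x)$ with $u$ standard Gaussian, and (G) holds if the $\sigma_i$ are Lipschitz. This includes linear dynamics under the usual Gaussian policies, and Setting 3 of the numerical experiments in [5].

### 2.3. Two elementary estimates

We write $\|\cdot\|_p$ for the $L^p$ norm. The constants $c,C>0$ depend only on the data and on $p$.

**Lemma 1.** *Let $p\ge2$, $\beta\ge0$ and $n\Delta\le4T$. Let $D_l=R_l+\sum_{j<l}\alpha_j$ be adapted to $(\mathcal F_l)$, where $\alpha_j$ is $\mathcal F_{j+1}$-measurable and*
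$$|\mathbb E[\alpha_j|\mathcal F_j]|\le C\Delta(\beta+|D_j|),\qquad \|\alpha_j\|_p\le C\sqrt\Delta\,(\beta+\|D_j\|_p).$$
*Then $\|\max_{l\le n}|D_l|\|_p\le C\|\max_{l\le n}|R_l|\|_p+C\beta\sqrt{n\Delta}$.*

*Proof.* The inequalities of Burkholder and Minkowski give
$$\|\max_{l\le i}|D_l|\|_p^2\le C\|\max_{l\le n}|R_l|\|_p^2+C\Delta\sum_{j<i}(\beta+\|D_j\|_p)^2.$$
Apply the discrete Gronwall inequality. ∎

In particular, $\|\max_j|\hat X_j|\|_p\le C$, and consequently $\|\hat X_l-\hat X_j\|_p\le C\sqrt{|l-j|h}$.

A union bound gives the following fact. If $CN$ nonnegative variables satisfy $\mathbb Ee^{cR_l}\le N^C$, then
$$\|\max_lR_l\|_p\le C\log N. \tag{3}$$

**Lemma 2.** *Let $\xi_j$ be martingale differences in a fixed Euclidean space, with $\mathbb E[e^{\langle v,\xi_j\rangle}|\mathcal F_j]\le e^{C|v|^2}$ for all $v$. Let $\mathcal J$ be a family of integer intervals whose lengths are powers of two not exceeding $2N$, with at most six intervals of each length. Then*
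$$\mathbb E\exp\Big(c\sum_{I\in\mathcal J}\frac1{|I|}\Big|\sum_{j\in I}\xi_j\Big|^2\Big)\le N^C.$$

*Proof.* The Gram matrix of the vectors $|I|^{-1/2}1_I$ has entries at most $(\min(|I|,|I'|)/\max(|I|,|I'|))^{1/2}$. Its row sums, and hence its norm, are therefore bounded. So the vector $S=(|I|^{-1/2}\sum_{j\in I}\xi_j)_{I\in\mathcal J}$ satisfies $\mathbb Ee^{\langle v,S\rangle}\le e^{C|v|^2}$. Its dimension is $O(\log N)$. With $G$ an independent standard Gaussian vector and $c$ small,
$$\mathbb Ee^{c|S|^2}=\mathbb Ee^{\sqrt{2c}\langle G,S\rangle}\le\mathbb Ee^{2cC|G|^2}\le N^C.\qquad∎$$

## 3. What Does a Block of Actions Look Like Given the Noise?

In this section, $\epsilon=(\epsilon_1,\dots,\epsilon_m)$ consists of independent standard Gaussian vectors, and $e_j=\epsilon_j/\sqrt m$. Let $\lambda_{x,\epsilon}$ be the law, given $\epsilon$, of
$$\Xi=\sum_{j=1}^m\zeta(x,u_j)e_j,\qquad u_j\text{ i.i.d. with law }\nu_x\text{, independent of }\epsilon.$$
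This law may be atomic. We show that it is nevertheless exponentially close to a uniformly log-concave law which has a Lipschitz sampler.

A *Stein kernel* of a centered law $\gamma$ is a matrix-valued function $\tau$ such that $\int yf\,d\gamma=\int\tau\nabla f\,d\gamma$ for all smooth bounded $f$ with bounded gradient.

We use three classical facts [3, 20] about $\gamma\propto e^{-V}$, when $V$ is smooth and $\frac12I\le\nabla^2V\le\frac32I$.

- Talagrand's inequality $\mathcal W_2^2(\cdot,\gamma)\le4\,\mathrm{KL}(\cdot|\gamma)$ holds for the Wasserstein distance $\mathcal W_2$.
- Given a two-sided Brownian motion $\omega$, the equation $dy_t=-\nabla V(y_t)dt+\sqrt2\,d\omega_t$ has a unique stationary solution. Its marginal is $\gamma$.
- The associated semigroup satisfies $\mathrm{Cov}_\gamma(f,g)=\int_0^\infty\!\int\nabla f\cdot\nabla P_tg\,d\gamma\,dt$ for Lipschitz $f$ and $g$.

**Proposition 3.** *For $m$ large, there exist an event $\mathcal E$ determined by $\epsilon$, with $\mathbb P(\mathcal E^c)\le Ce^{-cm}$, and a random field $\Gamma(x)=\Gamma(x,\epsilon,\omega)$, with $\omega$ independent of $\epsilon$, having the following properties. Here $\gamma_{x,\epsilon}$ is the law of $\Gamma(x)$ given $\epsilon$, and the constants do not depend on $m$ or $x$.*

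*(a) The law $\gamma_{x,\epsilon}$ is centered, and $\|\sup_x|\Gamma(x)|+\mathrm{Lip}(\Gamma)\|_p\le C$ for every $p$. In case (G), $\Gamma$ does not depend on $x$.*

*(b) On $\mathcal E$, every probability measure $\lambda'$ satisfies*
$$\mathcal W_2^2(\lambda',\gamma_{x,\epsilon})\le C\,\mathrm{KL}(\lambda'|\lambda_{x,\epsilon})+r(x,\epsilon),\qquad\text{where }\ \mathbb E[r(x,\epsilon)1_{\mathcal E}]\le Ce^{-cm}.$$

*(c) The law $\gamma_{x,\epsilon}$ has a Stein kernel whose value $\tau$ at $\Gamma(x)$ satisfies*
$$\mathbb Ee^{cm|\tau-I|^2}\le C,\qquad |\mathbb E\tau-I|\le Ce^{-cm}.$$

*Proof.* **Step 1: Typical noise.** Set
$$w_0=\Big|\sum_je_je_j^*-I\Big|,\qquad w(v)=\sum_j|e_j|^2\min(1,v|e_j|),$$
$$R=1+\sqrt m\,w_0+\sup_{v\in\mathbb N}\big(\sqrt m\,w(v)-(1+\mathbb E|\epsilon_1|^3)v\big)_+ .$$
Since $w$ is nondecreasing,
$$w_0+w(v)\le C(R+v)/\sqrt m\qquad\text{for all }v\ge0. \tag{4}$$

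We have $\sqrt m\,\mathbb Ew(v)\le v\,\mathbb E|\epsilon_1|^3$. By Bernstein's inequality, the term of index $v$ in the supremum exceeds $t$ with probability at most $2\exp(-c\min\{(t+v)^2,(t+v)\sqrt m\})$. Summing over $v$, and treating $w_0$ in the same way, gives
$$\mathbb P(R>t)\le Ce^{-ct^2}\qquad\text{for }t\le\sqrt m.$$

Let $\mathcal E=\{R\le\delta\sqrt m\}$, where $\delta\in(0,1/4)$ is small. The constants $C$ do not depend on $\delta$ until the end of Step 3, where $\delta$ is fixed. On $\mathcal E$ we have $w(1)<1$. Hence all $|e_j|\le1$, and
$$\sum_j|e_j|^2\le C,\qquad \beta:=\sum_j|e_j|^3\le CR/\sqrt m\le C\delta .$$

We now construct a potential $V=V_{x,\epsilon}$. Off $\mathcal E$, take $V(y)=|y|^2/2$. On $\mathcal E$, the conditional covariance of $\Xi$ is $I+O(w_0)$. In case (G), take the quadratic potential of the Gaussian law $\lambda_{x,\epsilon}$. Then (7) and (8) below hold, and (b) is Talagrand's inequality. In Steps 2–4 we therefore assume (B) and work on $\mathcal E$.

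**Step 2: Tilted characteristic functions.** Let $\Lambda(z)=\log\mathbb E[e^{z\cdot\Xi}|\epsilon]$, for $|z|\le4\delta\sqrt m$. Under the conditional law tilted by $e^{z\cdot\Xi}$, the summands of $\Xi$ remain independent. Let $\Sigma_j(z)$ be the covariance of the $j$-th summand under this law, and $\psi_j(z,t)$ its characteristic function after centering. Put $\psi=\prod_j\psi_j$.

The $j$-th summand is bounded by $K|e_j|$, so $|\Sigma_j|\le C|e_j|^2$ and $|\nabla\Sigma_j|\le C|e_j|^3$. Since $\nabla^2\Lambda=\sum_j\Sigma_j$, (4) gives
$$|\nabla^2\Lambda(z)-I|\le C(R+|z|)/\sqrt m\le C\delta,\qquad|\nabla^3\Lambda|\le C\beta. \tag{5}$$

By symmetrization and the inequality $\cos v\le1-v^2/2+v^2\min(1,|v|)$,
$$|\psi_j|^2\le\exp\big(-t^*\Sigma_jt+C|t|^2|e_j|^2\min(1,|t||e_j|)\big).$$
Take $|t|\le\delta\sqrt m$ and $\delta$ small. By (4), (5) and $\max_j|e_j|^3\le C\delta$, the product of the $|\psi_j|$ is at most $e^{-|t|^2/4}$. This remains true if up to two factors are omitted.

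We can write $\psi_j=\Psi_x(ze_j^*,te_j^*)$, where $\Psi_x(\Theta,\cdot)$ is the characteristic function of $\zeta$ tilted by $e^{\langle\Theta,\zeta\rangle}$ and centered. It satisfies
$$\Psi_x(\Theta,0)=1,\qquad\nabla_\Upsilon\Psi_x(\Theta,0)=0,\qquad|\nabla_\Theta^l\nabla_\Upsilon^2\Psi_x(\Theta,\Upsilon)|\le C(1+|\Upsilon|)^l\quad(l\le2).$$
Taylor's formula yields $|\nabla_z^l\psi_j|\le C(1+|t|)^4|e_j|^3$ for $l=1,2$. The real function
$$g(z)=\int_{|t|\le\delta\sqrt m}\psi(z,t)\,dt$$
therefore satisfies
$$|\nabla g|+|\nabla^2g|\le C\beta,\qquad 1\le g\le C. \tag{6}$$
For the lower bound, note that $|\psi-e^{-t^*\nabla^2\Lambda(z)t/2}|\le C\beta|t|^3$. Together with (5) and Gaussian domination, this shows that $g$ is close to $(2\pi)^{k/2}$ for $\delta$ small and $m$ large.

We also need the dependence on $x$. By (A2) and Pinsker's inequality, the Lipschitz constant of $x\mapsto\int\phi(\zeta(x,u))\nu_x(du)$ is at most $C$ times the $C^1$ norm of $\phi$ on the ball of radius $K$. Tilted expectations are ratios of such integrals. Their denominator is at least $1$ by Jensen's inequality, and the tilt satisfies $|ze_j^*|\le|\epsilon_j|$.

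Hence $\Sigma_j$ is Lipschitz in $x$ with constant $C|e_j|^2e^{C|\epsilon_j|}$. By the same Taylor formula, so are $\psi_j$ and $\nabla_z\psi_j$, with an extra factor $(1+|t|)^4$. To compare two states, we telescope the products. It suffices to compare nearby states, for which the Gaussian bound also holds for mixed products. It follows that $\nabla^2\Lambda$, $g$ and $\nabla g$ are $CL$-Lipschitz in $x$, where
$$L=\frac1m\sum_j|\epsilon_j|^2e^{C|\epsilon_j|}$$
is bounded in every $L^p$.

**Step 3: A convex potential.** We have $\nabla\Lambda(0)=0$. By (5) and the contraction principle, each $y$ with $|y|\le2\delta\sqrt m$ can be written $y=\nabla\Lambda(z(y))$ with $|z(y)|\le2|y|$. Moreover, $z(y)$ is $CL|y|$-Lipschitz in $x$. Let $\Lambda^*$ be the Legendre transform of $\Lambda$, and set
$$U(y)=\Lambda^*(y)-\frac{|y|^2}2-\log\frac{g(z(y))}{g(0)},\qquad V(y)=\frac{|y|^2}2+\chi\Big(\frac y{\delta\sqrt m}\Big)U(y).$$
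Here $\chi$ is a smooth cutoff, equal to $1$ on the unit ball and supported inside the ball of radius $2$.

We have $U(0)=0$ and, with $z=z(y)$,
$$\nabla U(y)=z-y-\nabla^2\Lambda(z)^{-1}\nabla\log g(z).$$
By (5) and (6), $|\nabla U(0)|\le C\beta$ and $|\nabla^2U(y)|\le C(R+|y|)/\sqrt m$. By Step 2, $\nabla U(y)$ is $CL(1+|y|)$-Lipschitz in $x$. Where the cutoff is not constant, its derivatives of order $l$ are $O(|y|^{-l})$ and $|y|\ge1$. Consequently, fixing $\delta$ small,
$$|\nabla V(0)|\le1,\qquad|\nabla^2V(y)-I|\le\min\Big\{\frac12,\ \frac{C(R+|y|)}{\sqrt m}\Big\}1_{\mathcal E}, \tag{7}$$
$$|\nabla V_{x,\epsilon}(y)-\nabla V_{x',\epsilon}(y)|\le CL(1+|y|)\,|x-x'|. \tag{8}$$

Let $\gamma^0\propto e^{-V}$, and let $\gamma_{x,\epsilon}$ be its centered translate.

**Step 4: Proof of (b).** Let $\varrho=e^{-\alpha m}$, and let $f$ be the density of $\Xi+\varrho G$ given $\epsilon$, where $G$ is an independent standard Gaussian vector. For $|y|\le\delta\sqrt m$ and $z=z(y)$, Fourier inversion gives
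$$f(y)=(2\pi)^{-k}e^{-\Lambda^*(y)}\int\psi(z,t)\,e^{\varrho^2(z+it)\cdot(z+it)/2}\,dt.$$
Since $\Lambda^*\ge0$, we get, for $m$ large,
$$\big|f(y)-(2\pi)^{-k}g(0)e^{-V(y)}\big|\le C\varrho^2m+C\int_{|t|>\delta\sqrt m}|\psi(z,t)|e^{-\varrho^2|t|^2/2}dt. \tag{9}$$

To bound the last integral, we fix $z$ and $t$ and average over all values of $\epsilon$. Let $\zeta,\zeta'$ be independent untilted copies, and set $v=(\zeta-\zeta')^*t/\sqrt m$. The tilting density of the pair is at least $e^{-4K|\epsilon_1|}\ge ce^{-|\epsilon_1|^2/2}$. Hence
$$1-\mathbb E|\psi_1|^2\ge c\,\mathbb E\big[e^{-|\epsilon_1|^2/2}(1-\cos(v\cdot\epsilon_1))\big]\ge c\,\mathbb E\min(1,|v|^2)\ge c\delta^2 .$$
The last inequality uses $\mathbb E|v|^2=2|t|^2/m$, $|v|\le2K|t|/\sqrt m$ and $|t|>\delta\sqrt m$. By independence of the $\epsilon_j$,
$$\mathbb E|\psi(z,t)|\le e^{-c\delta^2m}.$$

Now integrate (9) over $|y|\le\delta\sqrt m$, change variables to $z$, and take expectations. The Jacobian is bounded by (5). The result is at most $Cm^{k/2}(\varrho^2m+\varrho^{-k}e^{-c\delta^2m})$, which is $O(e^{-cm})$ for $\alpha$ small.

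Outside this ball, $f$ and $e^{-V}$ have mass $O(e^{-cm})$, by Hoeffding's inequality and (7). Normalizing at most doubles the $L^1$ error. Thus $\eta=\|f-\gamma^0\|_{L^1}$ satisfies $\mathbb E[\eta1_{\mathcal E}]\le Ce^{-cm}$.

Given $\epsilon$, couple $\Xi$ with $\Gamma^0\sim\gamma^0$ so that $\Gamma^0=\Xi+\varrho G$ outside an event of probability at most $\eta$. Both variables are uniformly sub-Gaussian. By the Cauchy–Schwarz inequality, for a small constant $c_1$,
$$\log\mathbb E\big[e^{c_1|\Xi-\Gamma^0|^2}\,\big|\,\epsilon\big]\le r_0:=C(\varrho^2+\sqrt\eta).$$
In particular, the mean of $\gamma^0$ has squared norm at most $Cr_0$.

Suppose that $\mathrm{KL}(\lambda'|\lambda_{x,\epsilon})$ is finite, and reweight this coupling by $(d\lambda'/d\lambda_{x,\epsilon})(\Xi)$. Then $\Xi$ has law $\lambda'$. By the entropy inequality, the new expectation of $|\Xi-\Gamma^0|^2$ is at most $(\mathrm{KL}(\lambda'|\lambda_{x,\epsilon})+r_0)/c_1$. The new law of $\Gamma^0$ has entropy at most $\mathrm{KL}(\lambda'|\lambda_{x,\epsilon})$ relative to $\gamma^0$. Talagrand's inequality and the triangle inequality prove (b), with $r=Cr_0$.

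**Step 5: Proof of (a) and (c).** Let $y_t(x)$ be the stationary Langevin process for $V_{x,\epsilon}$, driven by the same $\omega$ for all $x$. Set
$$\Gamma(x)=y_0(x)-\mathbb E[y_0(x)|\epsilon].$$
Let $O_t$ be the stationary process for the potential $|y|^2/2$. Subtracting the equations and using (7) and (8), we get
$$\sup_x|y_t(x)|\le Q_t:=|O_t|+\int_{-\infty}^te^{-(t-v)/2}(1+|O_v|)\,dv,$$
$$|y_0(x)-y_0(x')|\le CL|x-x'|\int_{-\infty}^0e^{v/2}(1+Q_v)\,dv .$$
This proves (a).

Let $J_t$ be the Jacobian of the Langevin flow started at $y$. By the covariance identity, $\int_0^\infty\mathbb E_yJ_t\,dt$ is, after translation, a Stein kernel of $\gamma_{x,\epsilon}$. We have $\dot J_t=-\nabla^2V(y_t)J_t$, and the operator norm of $J_t$ is at most $e^{-t/2}$. So the kernel differs from $I$ by
$$\int_0^\infty\mathbb E_y\big[(I-\nabla^2V(y_t))J_t\big]\,dt.$$
Jensen's inequality, stationarity and (7) reduce the first bound in (c) to the sub-Gaussian tails of $R1_{\mathcal E}$ and of $\gamma^0$.

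Finally, $\mathbb E\tau=\mathbb E\,\Gamma(x)\Gamma(x)^*$, while $\mathbb E\,\Xi\Xi^*=I$. Use (b) with $\lambda'=\lambda_{x,\epsilon}$ on $\mathcal E$, and fourth moments on $\mathcal E^c$. This couples $\Gamma(x)$ and $\Xi$ within $Ce^{-cm}$ in $L^2$, and proves the second bound. ∎

## 4. Making the Blocks Gaussian without Changing the Noise

From now on $N$ is large, and
$$m=\lceil\kappa\log N\rceil,\qquad H=mh,\qquad n=\lfloor N/m\rfloor,$$
where $\kappa$ is chosen so that $e^{-cm}\le1/N$ in Proposition 3.

Let $\epsilon^{(i)}=(\epsilon_j)_{im\le j<(i+1)m}$ and $\Gamma_i(x)=\Gamma(x,\epsilon^{(i)},\omega_i)$. Let $Z_i\in\mathbb R^k$ and $Z_i'\in\mathbb R^d$ be standard Gaussian vectors. In this section, $X_0$, $W$ and all the $\omega_i,Z_i,Z'_i$ are independent. For $\theta\in[0,\pi/2]$, define
$$\Phi_i^\theta(x)=x+H\bar b(x)+\bar\sigma(x)(W_{(i+1)H}-W_{iH})+\sqrt H\,s(x)\big(\cos\theta\,\Gamma_i(x)+\sin\theta\,Z_i\big),$$
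$$Y_0^\theta=X_0+hZ'_0,\qquad Y^\theta_{i+1}=\Phi_i^\theta(Y^\theta_i)+hZ'_{i+1}\qquad(i<4n).$$
The terms $hZ_i'$ only serve to give $Y_i^\theta$ a density. Put $\mathbf Y^\theta=(X_0,(\epsilon_j)_{j<N},(Y_i^\theta)_{i\le n})$.

**Proposition 4.** *The laws of $\mathbf Y^0$ and $\mathbf Y^{\pi/2}$ have a coupling under which the coordinates $X_0$ and $(\epsilon_j)_{j<N}$ coincide, and*
$$\big\|\max_{i\le n}|Y^0_i-Y^{\pi/2}_i|\big\|_2\le C\sqrt h\log N.$$

The derivative of $Y^\theta$ in $\theta$ is of order one. We make it small by adding perturbations that do not affect the law, mainly infinitesimal rotations of the variables $Z_i$.

*Proof.* **Step 1: Linearization.** Fix $\theta\in(0,\pi/2)$ and drop it from the notation. No constant will depend on it. Let $\mathcal G_i$ be generated by $X_0$, the $(\epsilon^{(j)},\omega_j,Z_j)$ with $j<i$, and the $Z'_j$ with $j\le i$.

By Rademacher's theorem, $\bar b,\bar\sigma,s$ and $\Gamma_i$ are almost surely differentiable at $Y_i$. Set
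$$A_i=\nabla\Phi_i(Y_i),\qquad J_{j,l}=A_{l-1}\cdots A_j,\qquad J_{j,j}=I.$$
Either $s$ is bounded or $\Gamma_i$ is constant in $x$. Hence Proposition 3(a) gives
$$|\mathbb E[A_i-I|\mathcal G_i]|\le CH,\qquad\mathbb E[|A_i-I|^p|\mathcal G_i]\le CH^{p/2}.$$
By Lemma 1, $\|\max_i|Y_i|\|_p\le C$, and for $j\le l\le4n$,
$$\|Y_l-Y_j\|_p+\big\|\max_{j\le i\le l}|J_{j,i}-I|\big\|_p\le C\sqrt{(l-j)H},\qquad|\mathbb E[J_{j,l}-I|\mathcal G_j]|\le C(l-j)H. \tag{10}$$

For a random sequence $v=(v_j)$ in $\mathbb R^k$, not necessarily adapted, set
$$\mathcal D_l[v]=\sum_{j<l}J_{j+1,l}\,s(Y_j)\,v_j .$$
The derivative of $Y_l$ with respect to $(Z_j)$ in the direction $v$ is $\sqrt H\sin\theta\,\mathcal D_l[v]$. Also,
$$\partial_\theta Y_l=\sqrt H\,\mathcal D_l\big[(\cos\theta\,Z_i-\sin\theta\,\Gamma_i(Y_i))_i\big].$$

**Step 2: Perturbations that do not affect the law.** Call $v$ *null* if
$$\mathbb E\sum_{l\le n}\nabla_{y_l}\phi(\mathbf Y)\cdot\mathcal D_l[v]=0\qquad\text{for all }\phi\in C_c^\infty.$$
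We use two kinds of null sequences.

First, let $\tau_i$ be the Stein kernel of $\gamma_{Y_i,\epsilon^{(i)}}$ evaluated at $\Gamma_i(Y_i)$. Consider the sequence whose only nonzero term is
$$v_i=\sin\theta\,\Gamma_i(Y_i)-\cos\theta\,\tau_iZ_i.$$
It is null. To see this, condition on all the variables except $(\omega_i,Z_i)$. The $Y_l$ and $A_l$ with $l>i$ then depend only on $S=\cos\theta\,\Gamma_i(Y_i)+\sin\theta\,Z_i$. For a test function $f$,
$$\mathbb E[\Gamma_i(Y_i)f(S)]=\cos\theta\,\mathbb E[\tau_i\nabla f(S)],\qquad\mathbb E[\tau_iZ_if(S)]=\sin\theta\,\mathbb E[\tau_i\nabla f(S)].$$
Thus $\mathbb E[v_i|S]=0$, which proves the claim.

Second, let $\Omega$ be an antisymmetric matrix acting on $Z=(Z_j)_{j\ge i}$. Assume that it has moments of all orders and is a function of the variables other than these $Z_j$. Rotation invariance gives $\mathbb E[\nabla f(Z)\cdot\Omega Z]=0$, conditionally on the other variables, whenever $f$ is locally Lipschitz with a gradient of polynomial growth. Taking $f=\phi(\mathbf Y)$, and then $f=Y_l$, we find that
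$$\Omega Z\text{ is null},\qquad\mathbb E\big[\mathcal D_l[\Omega Z]\,\big|\,\mathcal G_i\big]=0\quad\text{for all }l. \tag{11}$$

Let $M_i$ be the symmetric part of $\sqrt m\,(\mathbb E[\tau_i|\mathcal G_i]-\tau_i)$. The antisymmetric part is covered by (11). Up to null sequences, we can therefore replace $\partial_\theta Y_l$ by
$$\cos\theta\Big(\sqrt h\,\mathcal D_l[(M_iZ_i)_i]+\sqrt H\,\mathcal D_l\big[((I-\mathbb E[\tau_i|\mathcal G_i])Z_i)_i\big]\Big). \tag{12}$$
By Proposition 3(c) and Lemma 1, the maximum over $l\le n$ of the second term is $O(1/N)$ in $L^2$. By the same proposition, the $M_i$ satisfy the hypothesis of Lemma 2.

**Step 3: A dyadic rearrangement.** Let $\bar n$ be the power of two in $(n,2n]$. For a dyadic integer interval $I\subset[0,\bar n)$, denote its first element by $I_-$, and put $I_+=I_-+2|I|-1$. Let $p_I$ be the uniform probability on the *window* $[I_+-|I|,I_+)$, which begins at the last element of $I$. Set
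$$M_I=\sum_{i\in I}M_i,\qquad Z_I=\sum_jp_I(j)Z_j .$$
Then $\|M_I\|_p\le C|I|^{1/2}$ and $\|Z_I\|_p\le C|I|^{-1/2}$. Moreover, $M_I$ does not depend on the $Z_j$ with $j\ge\max I$.

Below, $P$ is a dyadic interval of length at least two, and $I\prec P$ means that $I$ is one of its halves. Define
$$v^P=\sum_{I\prec P}(p_I-p_P)\,M_I(Z_I+Z_P),\qquad v=\sum_Pv^P.$$
Note that $\sum_jv^P_j=0$. Expanding,
$$v^P=\sum_{I\prec P}p_IM_IZ_I-p_PM_PZ_P+\sum_{I\prec P}\big(p_IM_IZ_P-p_PM_IZ_I\big). \tag{13}$$

Each term of the last sum has the form $\Omega Z$ with $\Omega=(p_Ip_P^*-p_Pp_I^*)\otimes M_I$. So (11) applies to it with $i=\max I$.

The other terms telescope when summed over $P$. The singletons contribute $(M_iZ_i)_i$. The interval $[0,\bar n)$ contributes a sequence supported on $j\ge n$, which has no effect on $\mathcal D_l$ for $l\le n$. Hence $v-(M_iZ_i)_i$ is null. We shall prove that
$$\big\|\max_{l\le n}|\mathcal D_l[v]|\big\|_2\le C\log N. \tag{14}$$

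We use repeatedly the following observation. There are at most $2T/(qH)$ dyadic intervals of length $q$. So, if variables $R_P$ satisfy $\|R_P\|_2\le C\sqrt{|P|H}$, then
$$\sum_q\big\|\max_{|P|=q}|R_P|\big\|_2\le C\log N, \tag{15}$$
where $q$ runs over the dyadic lengths.

If $l\le P_-$, then $\mathcal D_l[v^P]=0$. Two cases remain.

**Step 4: Intervals with $P_-<l<P_+$.** By (10) and Hölder's inequality, for $l\le P_+$,
$$\mathcal D_l[v^P]=s(Y_{P_-})\sum_{j<l}v_j^P+R^P_l,\qquad\big\|\max_{l\le P_+}|R_l^P|\big\|_2\le C\sqrt{|P|H}. \tag{16}$$
For each $l$, at most two intervals of each length satisfy $P_-<l<P_+$. By (15), their remainders contribute $O(\log N)$ to (14).

For the main terms,
$$\Big|\sum_{j<l}v_j^P\Big|\le\sum_{I\prec P}\Big(\frac{|M_I|^2}{|I|}+|I|\,|Z_I|^2+|P|\,|Z_P|^2\Big).$$
Apply Lemma 2 to the $M_i$ on the intervals, and to the $Z_j$ on the windows. By (3), the sum over the relevant $P$, maximized over $l$, is $O(\log N)$ in $L^4$. Since $\|\max_i|s(Y_i)|\|_4\le C$, these intervals contribute $O(\log N)$ to (14).

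**Step 5: Intervals with $P_+\le l$.** Let $E_P=\mathcal D_{P_+}[v^P]$. This variable is $\mathcal G_{P_+}$-measurable. By (16) and $\sum_jv_j^P=0$, it satisfies $\|E_P\|_2\le C\sqrt{|P|H}$.

The contribution to be estimated is $F_l=\sum_{P_+\le l}J_{P_+,l}E_P$. It is adapted, and
$$F_l=\sum_{j<l}(A_j-I)F_j+\sum_{P_+\le l}E_P.$$
By Lemma 1, it suffices to bound the last sum. The conditional means of the $E_P$ are too large to be added in absolute value, but they cancel between consecutive scales.

To see this, set
$$Q_I=\mathcal D_{I_+}[p_IM_IZ_I],\qquad\mu_I=\mathbb E[Q_I|\mathcal G_{I_-}].$$
We have $\|Q_I\|_2\le C$. By (10), $Q_I$ is within $C\sqrt{|I|H}$ in $L^2$ of $s(Y_{I_-})M_IZ_I$, whose conditional mean given $\mathcal G_{I_-}$ is zero. Hence $\|\mu_I\|_2\le C\sqrt{|I|H}$. For a singleton the two variables are equal, so $\mu_I=0$.

By (13) and (11),
$$\mathbb E[E_P|\mathcal G_{P_-}]=\mathbb E\Big[\sum_{I\prec P}J_{I_+,P_+}Q_I-Q_P\,\Big|\,\mathcal G_{P_-}\Big].$$
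Since $Q_I$ is $\mathcal G_{I_+}$-measurable, the last estimate in (10) allows us to remove $J_{I_+,P_+}$ at a cost $C|P|H$. Therefore
$$E_P'=E_P-\Big(\sum_{I\prec P}\mu_I-\mu_P\Big)$$
satisfies
$$\|E'_P\|_2\le C\sqrt{|P|H},\qquad\big\|\mathbb E[E_P'|\mathcal G_{P_-}]\big\|_2\le C|P|H.$$

Split the intervals of length $q$ into two alternating families. Because $P_+\le P_-+2q$, the variables $E'_P-\mathbb E[E'_P|\mathcal G_{P_-}]$ are martingale differences within each family. Doob's inequality gives
$$\Big\|\max_l\Big|\sum_{|P|=q,\,P_+\le l}E_P'\Big|\Big\|_2\le C\Big(\frac{\bar n}q\,qH\Big)^{1/2}+C\,\frac{\bar n}q\,qH\le C.$$
The sum over $q$ is $O(\log N)$.

Finally, the sum of $\sum_{I\prec P}\mu_I-\mu_P$ over $\{P:P_+\le l\}$ telescopes. It equals $-\sum\mu_P$, summed over the maximal intervals of this family. A maximal interval satisfies $P_+\le l<P_++2|P|$, so there are at most two of each length. By (15), this sum also contributes $O(\log N)$. This proves (14).

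**Step 6: Construction of the coupling.** We have found random vectors $\mathbf V^\theta$ such that, for test functions $\phi$ and almost every $\theta$,
$$\frac d{d\theta}\mathbb E\phi(\mathbf Y^\theta)=\mathbb E[\nabla\phi(\mathbf Y^\theta)\cdot\mathbf V^\theta],\qquad\big\|\max_{l\le n}|V_l^\theta|\big\|_2\le C\sqrt h\log N.$$
Their $X_0$ and $\epsilon$ coordinates vanish. Differentiation under the expectation is legitimate because $\theta\mapsto\mathbf Y^\theta$ has an integrable Lipschitz constant. So the laws of $\mathbf Y^\theta$ solve the continuity equation with velocity field $\mathbb E[\mathbf V^\theta|\mathbf Y^\theta=\cdot\,]$.

We apply the superposition principle [1, Theorem 8.2.1]. It states that a weakly continuous curve of probability measures on a Euclidean space, which solves the continuity equation with a square integrable velocity field, is the family of marginals of a random absolutely continuous integral curve of that field.

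Along this curve, $X_0$ and $\epsilon$ are constant. By the inequalities of Minkowski and Jensen, its endpoints satisfy the required estimate. ∎

## 5. The Relaxed State as a Strong Limit of the Sampled States

We can now state the main result.

**Theorem 5.** *Assume (A1) and (A2), and let $\hat X$ be given by (1).*

*(i) For every $N\ge2$, an extension of the probability space carries a Brownian motion $B$, independent of $(X_0,W)$, such that the solution of (2) driven by $B$ and by the same $W$ satisfies*
$$\mathbb E\Big[\max_{0\le j\le N}|X_{t_j}-\hat X_j|^2\Big]^{1/2}\le C\,\frac{\log N}{\sqrt N}.$$

*(ii) If $s(X_t)=0$ almost surely for every $t\le T$, the right-hand side can be replaced by $C/\sqrt N$.*

*(iii) Otherwise, there is $c>0$ such that, for all large $N$ and every Brownian motion $B$ independent of $(X_0,W)$,*
$$\mathbb P\Big(\max_{0\le j\le N}|X_{t_j}-\hat X_j|\ge c\,\frac{\log N}{\sqrt N}\Big)\ge c.$$

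**Remark 6.** Part (ii) with $s\equiv0$ recovers the theorem of [5]. In part (iii), $B$ may depend on the seeds and on $W$ jointly in any way, as long as it is independent of $(X_0,W)$.

*Proof.* **Step 1: Reduction to blocks.** By the moment bounds, we may assume that $N$ is large. In this proof, $O(\eta)$ denotes a process whose maximum has $L^2$ norm at most $C\eta$. Put $\zeta_j=\zeta(\hat X_j,u_j)$.

As in [5], the process $h\sum_{j<l}(b(\hat X_j,\hat a_j)-\bar b(\hat X_j))$ is a martingale of size $O(\sqrt h)$. Hence
$$\hat X_l=X_0+\sum_{j<l}\Big(h\bar b(\hat X_j)+\sqrt h\big(\bar\sigma(\hat X_j)+s(\hat X_j)\zeta_j\big)\epsilon_j\Big)+O(\sqrt h). \tag{17}$$

Let $[j]=m\lfloor j/m\rfloor$. In (17), replace $\hat X_j$ by $\hat X_{[j]}$ in $\bar b,\bar\sigma,s$ and $\zeta$, keeping the seeds. Since $\epsilon_j$ is independent of $u_j$ and of the past, Doob's inequality shows that this costs $O(\sqrt H)$. Thus, for $l\le n$,
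$$\hat X_{lm}=X_0+\sum_{i<l}\Big(H\bar b(\hat X_{im})+\bar\sigma(\hat X_{im})(W_{(i+1)H}-W_{iH})+\sqrt H\,s(\hat X_{im})\Xi_i\Big)+O(\sqrt H), \tag{18}$$
where
$$\Xi_i=m^{-1/2}\sum_{[j]=im}\zeta(\hat X_{im},u_j)\epsilon_j.$$

The variables $\epsilon_j$ and $\zeta(\hat X_{[j]},u_j)\epsilon_j$ are conditionally centered and uniformly sub-exponential. So a sum $S$ of at most $m$ consecutive terms satisfies $\mathbb Ee^{c|S|}\le Ce^{Cm}\le N^C$. By (3) and the frozen form of (17),
$$\hat X_j-\hat X_{[j]}=O(\sqrt h\log N). \tag{19}$$
The same argument applies to $X_{t_j}-X_{t_{[j]}}$.

**Step 2: Comparison of $\hat X$ and $Y^0$.** We construct $\omega_0,\dots,\omega_{n-1}$ successively, using fresh randomness. Take the $Z_i'$ independent of everything else. Let $\mathcal H_i$ be generated by $X_0$, the $(\epsilon_j,u_j)$ with $j<im$, the $\omega_j$ with $j<i$, and the $Z'_j$ with $j\le i$.

Condition on $\mathcal H_i$ and $\epsilon^{(i)}$, and write $x=\hat X_{im}$. Let $\lambda'$ be the conditional law of $\Xi_i$. The chain rule and the data processing inequality for entropy give
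$$\mathrm{KL}(\lambda'|\lambda_{x,\epsilon^{(i)}})\le\sum_{[j]=im}\mathbb E\big[\mathrm{KL}(\nu_{\hat X_j}|\nu_x)\,\big|\,\mathcal H_i,\epsilon^{(i)}\big].$$
By (A2), the right-hand side has expectation at most $CmH=Cm^2h$. It vanishes in case (G).

Couple $\Xi_i$ optimally with a variable of conditional law $\gamma_{x,\epsilon^{(i)}}$. By the transfer theorem [14, Theorem 6.10], we can realize this variable as $\Gamma(x,\epsilon^{(i)},\omega_i)$, with $\omega_i$ independent of $(\mathcal H_i,\epsilon^{(i)})$.

Use Proposition 3(b) on $\mathcal E$, and conditional fourth moments on $\mathcal E^c$. Since $s$ is bounded in case (B), we obtain in both cases
$$\mathbb E\big|s(\hat X_{im})\big(\Xi_i-\Gamma_i(\hat X_{im})\big)\big|^2\le Cm^2h.$$
These errors are martingale differences for $(\mathcal H_i)$. Replacing $\Xi_i$ by $\Gamma_i(\hat X_{im})$ in (18) therefore costs $O(\sqrt{nH}\,m\sqrt h)=O(m\sqrt h)$.

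Define $Y^0$ from these $\omega_i$ as in Section 4. Since $(\epsilon^{(i)},\omega_i)$ has a product law and is independent of $\mathcal H_i$, the vector $\mathbf Y^0$ has the law considered there. The terms $hZ'_i$ add up to $O(\sqrt h)$. Lemma 1 gives
$$\hat X_{im}-Y_i^0=O(\sqrt h\log N). \tag{20}$$

**Step 3: Construction of $B$.** Draw $\mathbf Y^{\pi/2}$ from its conditional law given $\mathbf Y^0$ under the coupling of Proposition 4. Then draw its own driving variables $(Z_i,Z_i')$ from their conditional law given $\mathbf Y^{\pi/2}$.

The $Z_i$ are independent standard Gaussian vectors, independent of $(X_0,(\epsilon_j)_{j<N})$. The Brownian bridges of $W$ between grid points have not been used, and they are independent of all these variables. Hence $(Z_i)$ is independent of $(X_0,W)$.

Using independent Brownian bridges, let $B$ be a Brownian motion with $B_{(i+1)H}-B_{iH}=\sqrt HZ_i$ for $i<n$, continued independently after $nH$. Up to the terms $hZ_i'$, the chain $Y^{\pi/2}$ is the Euler scheme of (2) with step $H$. So Lemma 1 gives $X_{iH}-Y_i^{\pi/2}=O(\sqrt H)$. Together with (19), (20) and Proposition 4, this proves (i).

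**Step 4: Proof of (ii).** Here $X$ solves $dX=\bar b(X)dt+\bar\sigma(X)dW$, so it is adapted to the filtration of $(X_0,W)$. Since $s(X_{t_j})=0$, the sequence $X_{t_j}$ also satisfies (17), with the same $\zeta_j$. Subtract the two identities and apply Lemma 1.

**Step 5: Proof of (iii).** By continuity of the paths, there exist $t<T$, a unit vector $v$, and $c_0,c_1,R_0>0$ with the following property. For $j_0=\lfloor t/h\rfloor$ and $N$ large, the event
$$F=\{|s(X_{t_{j_0}})^*v|>c_0,\ |X_{t_{j_0}}|<R_0\}$$
has probability at least $2c_1$.

The indices $j_0\le j\le j_0+\sqrt N$ span a time of order $N^{-1/2}$. Freezing the coefficients on this range gives
$$X_{t_j}-X_{t_{j_0}}=\bar\sigma(X_{t_{j_0}})(W_{t_j}-W_{t_{j_0}})+s(X_{t_{j_0}})(B_{t_j}-B_{t_{j_0}})+O(N^{-1/2}),$$
$$\hat X_j-\hat X_{j_0}=\bar\sigma(\hat X_{j_0})(W_{t_j}-W_{t_{j_0}})+\sqrt h\,s(\hat X_{j_0})\sum_{j_0\le i<j}\zeta_i\epsilon_i+O(N^{-1/2}).$$

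Fix $r>0$, and cut this range into windows of $q=\lfloor\alpha\log N\rfloor$ steps. Call a window *quiet* if $|\epsilon_i|\le r$ throughout it. Choose $\alpha=\alpha(r)>0$ so that a window is quiet with probability at least $N^{-1/8}$.

Condition on the history of $(X_0,W,B)$ up to $t_{j_0}$, and work on $F$. Since $B$ and $W$ are independent, each window has probability at least $cN^{-1/4}/\sqrt{\log N}$ of being quiet while the increment of $B$ over it satisfies
$$v\cdot s(X_{t_{j_0}})\Delta B\ge\tfrac{c_0}2\sqrt{qh\log N}.$$
These events are independent, and the number of windows is of order $\sqrt N/\log N$. So such a window exists with conditional probability tending to one.

On the other hand, the variables $\zeta_i\epsilon_i1_{\{|\epsilon_i|\le r\}}$ are sub-Gaussian martingale differences with parameter $Cr$ in the filtration of the MDP. With probability tending to one, their sum over every window is at most $Cr\sqrt{q\log N}$ in norm, where $C$ does not depend on $r$.

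Let $\mathsf e=\max_j|X_{t_j}-\hat X_j|$. Compare the two expansions on the window found above, on which $|\Delta W|\le rq\sqrt h\le1$. Their remainders are at most $\sqrt{h\log N}$ with probability tending to one. Hence, with probability at least $c_1$, either $\mathsf e>1$ or
$$C\,\mathsf e\ge\big(\tfrac{c_0}2-C_1r\big)\sqrt{qh\log N}-4\sqrt{h\log N},$$
where $C_1$ does not depend on $r$. Take $r=c_0/(4C_1)$. None of these estimates depends on the choice of $B$, so (iii) follows. ∎

The theorem also controls the costs actually incurred along a trajectory.

**Corollary 7.** *Let the terminal cost $g$ and the averaged running cost $\bar f(x)=\int f(x,a)\pi(x)(da)$ be Lipschitz. Assume that $\int f(x,a)^2\pi(x)(da)\le C(1+|x|^2)$. Under the coupling of Theorem 5(i),*
$$\Big\|g(\hat X_N)+h\sum_{j<N}f(\hat X_j,\hat a_j)-g(X_T)-\int_0^T\bar f(X_t)\,dt\Big\|_2\le C\,\frac{\log N}{\sqrt N}.$$
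*The same bound holds for the conditional expectations of the two costs given $W$.*

*Proof.* The martingale $h\sum_j(f(\hat X_j,\hat a_j)-\bar f(\hat X_j))$ is $O(\sqrt h)$ in $L^2$, and so is the error of the Riemann sum for $\int_0^T\bar f(X_t)dt$. Theorem 5 bounds the remaining terms. The last assertion follows from Jensen's inequality. ∎

## 6. How Far Does the Approximation Go?

The theorem accounts for the slow decay observed in the controlled-volatility experiments of [5]. Both relaxed equations simulated there are driven by $W$ alone. In case (iii), the covariation $[X,B]=\int s(X_t)dt$ is nonzero, so $X$ is not a function of $(X_0,W)$. By part (i), the uniform $L^2$ distance from $\hat X$ to any fixed continuous process determined by $(X_0,W)$ then stays bounded away from zero. Adding $B$ restores convergence, at the price of one logarithm.

The Brownian motion $B$ depends on $N$ and is built from the whole episode, so the theorem does not provide an online simulation procedure. Also, (A2) asks more than Lipschitz continuity of $\pi$ in total variation. The entropy bound is what allows us to freeze the policy inside a block. We do not know whether the same rate holds under that weaker condition alone.
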